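# Polynomial-Time Performance of Compressed Annealing on Smooth Convex 0–1 Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider 0–1 programs whose objective is a convex function on the unit cube with polynomially bounded derivatives of orders one to three. Integrality is relaxed into a penalty term, and compressed annealing is run on a fine grid at low temperature while the penalty multiplier, or pressure, rises slowly. We prove that, from every initial state and with high probability, polynomially many steps produce a 0–1 solution whose cost exceeds the continuous minimum by at most $\frac18\sum_j\kappa_j+\epsilon$. Here $\kappa_j$ is the largest value taken by the least eigenvalue of a $j\times j$ principal submatrix of the Hessian. No algorithm can guarantee a better bound in terms of the $\kappa_j$. With two standard smoothings of the largest violation of linear constraints, compressed annealing therefore attains Spencer's discrepancy bound and the determinant bound of Jiang and Reis, up to constant factors. We also give instances that it solves exactly in polynomial time, but on which annealing at any constant pressure, from a specified initial state, needs exponential time to visit an optimum under every cooling schedule.

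Keywords: simulated annealing, penalty methods, rounding, discrepancy.

## 1 Introduction

A convex 0–1 program has the form

$$\begin{array}{ll}\mathbf{CP} & \text{minimize}\quad f(x)\\ & \text{subject to:}\quad x_i(1-x_i)=0;\quad i=1,\dots,n\\ & \qquad\qquad\quad\ x\in[0,1]^n,\end{array}$$

where $f$ is convex. The complicating constraints are those of integrality. Without them, the minimum value $f^*$ of $f$ on the cube is easy to approximate. Linear constraints $Ax\le b$ can be represented by letting $f$ be a smooth approximation of their largest violation. We ask how close to $f^*$ an annealing algorithm can come, with a 0–1 solution, in polynomial time.

### 1.1 Penalty Methods, Annealing and Rounding

Let $M$ be an even integer and let $\mathcal S=\{0,1/M,\dots,1\}^n$. Using the penalty $p(x)=\sum_i x_i(1-x_i)$ of Raghavachari (1969), we relax **CP** to

$$\mathbf{RP}(\lambda)\qquad \text{minimize}\quad v(x,\lambda)=f(x)+\lambda p(x),\qquad x\in\mathcal S.$$

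Compressed annealing applies the Metropolis rule to $v$ while the pressure $\lambda$ increases. Ohlmann et al. (2004), extending Hajek (1988), characterize the cooling and compression schedules under which it converges in probability to the global minima. Those schedules are too slow to use. The authors therefore ask for a class of problems with a provable rate of convergence, and for an account of how the transient period of compression affects the quality of the solution.

Annealing has polynomial-time guarantees for approximate matching (Sasaki and Hajek, 1988), for certain spanning tree problems (Wegener, 2005), and for continuous convex optimization (Kalai and Vempala, 2006). Gheissari et al. (2023) show that a fixed penalty lets a suitably initialized chain find planted cliques. Gradually strengthening an integrality penalty is an established heuristic; see Murray and Ng (2010) and Nagel et al. (2020).

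The benchmarks for rounding come from discrepancy theory. Spencer (1985) proves that $n$ linear constraints in $n$ variables, with coefficients in $[-1,1]$, can be rounded with error $O(\sqrt n)$. Independent rounding gives $O(\sqrt{n\ln n})$. Bansal (2010) gave the first efficient algorithm attaining Spencer's bound, and Lovett and Meka (2015) gave another. Jiang and Reis (2022) bound the rounding error in terms of subdeterminants. Guo et al. (2026) reach the bound of Banaszczyk (1998) by Glauber dynamics on a specially constructed Ising model, which in Spencer's setting gives $O(\sqrt{n\ln n})$.

The closest work to ours is that of Pesenti and Vladu (2023); see also Bansal et al. (2022). Their algorithm computes a direction in which a smoothed maximum has little curvature, moves along it, and freezes variables that become integral, as in Beck and Fiala (1981). Subag (2021) follows Hessian eigenvectors in a similar way for spin glasses.

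### 1.2 Motivation of the Results

These algorithms are built around their proofs. Compressed annealing only changes one coordinate at random and compares two function values. Theorem 1 shows that it nevertheless achieves the best guarantee that can be stated in terms of the least curvature available on faces of each dimension. Corollary 1 deduces the bounds of Spencer and of Jiang and Reis. Those bounds are known. What is new, to our knowledge, is that an annealing algorithm attains them.

The proof also explains the transient period. At pressure $\lambda$, the process cannot long keep $j$ variables fractional unless the objective has curvature at least about $2\lambda$ in every direction that they span. The loss in solution quality is at most the work done by the rising pressure against the variables that remain fractional.

The result has three limitations. The chain runs on a fine grid and not on $\{0,1\}^n$. The objective must be smooth. Finally, the polynomial has a very large degree, which we have not tried to reduce.

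Section 2 describes the effect of pressure on the topography. Section 3 defines the chain and states the main result. Section 4 bounds the heat that the process exchanges, and §5 shows that it rarely sits at a saddle. Section 6 treats constant pressure, and §7 completes the proofs.

## 2 Dynamics

**Assumption 1.** *The function $f$ is convex and three times continuously differentiable on $[0,1]^n$. Its partial derivatives of orders one, two and three are at most $G\ge1$ in absolute value.*

Write $\nabla_J^2f$ for the principal submatrix of the Hessian indexed by $J$. The *curvature profile* of $f$ is the sequence

$$\kappa_j=\max_{x\in[0,1]^n}\ \max_{|J|=j}\ \big(\text{least eigenvalue of }\nabla^2_Jf(x)\big),\qquad j=1,\dots,n.$$

Convexity and eigenvalue interlacing give $\kappa_1\ge\dots\ge\kappa_n\ge0$.

Fix a tolerance $0<\epsilon\le1/2$, and set

$$N=\lceil 10nG/\epsilon\rceil,\qquad \eta=1/N.$$

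Let $J(x)=\{i:\eta\le x_i\le1-\eta\}$. We call $x$ a *saddle state* at pressure $\lambda$ if $J(x)\neq\emptyset$ and $\kappa_{|J(x)|}\le2\lambda-\eta$. Since $\nabla^2v=\nabla^2f-2\lambda I$, at such a state $v$ has curvature at most $-\eta$ along some unit vector supported on $J(x)$.

**Lemma 1.** *Let $\nu(\lambda)=|\{j:\kappa_j>2\lambda-\eta\}|$.*

*(a) If $x$ is not a saddle state at pressure $\lambda$, then $p(x)\le\nu(\lambda)/4+n\eta$.*

*(b) The function $\nu$ is nonincreasing, and $\int_0^\infty\nu(\lambda)\,d\lambda=\frac12\sum_j(\kappa_j+\eta)$.*

*(c) If $\hat x$ is a vertex of the cube nearest to $x$, then $f(\hat x)\le v(x,2G)$.*

*Proof.* In (a), monotonicity of the profile gives $|J(x)|\le\nu(\lambda)$. Each coordinate in $J(x)$ contributes at most $1/4$ to $p$, and every other coordinate at most $\eta$. In (b), index $j$ is counted exactly when $\lambda<(\kappa_j+\eta)/2$. For (c), use $f(\hat x)\le f(x)+G\sum_i|x_i-\hat x_i|$ and $|x_i-\hat x_i|\le2x_i(1-x_i)$. $\square$

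By part (c), the penalty is exact at pressure $2G$. Our analysis concerns the period before this pressure is reached.

## 3 Markov Chain Model and Terminology

### 3.1 Moving Through the Solution Space

A cooling schedule is a deterministic, nonincreasing, positive sequence $(\tau_k)$. A compression schedule is a deterministic, nondecreasing, nonnegative sequence $(\lambda_k)$. Write $v_k=v(\cdot,\lambda_k)$.

Given $Y(k)=x$, choose a coordinate uniformly. With probability $1/4$ each, propose to raise it or to lower it by $1/M$; otherwise stay at $x$. A proposal outside the cube is rejected. A proposal $y\in\mathcal S$ is accepted with probability $\exp(-[v_k(y)-v_k(x)]^+/\tau_k)$. The resulting kernel $P_k$ is reversible with respect to $\pi_k\propto e^{-v_k/\tau_k}$, and $P_k(x,x)\ge1/2$.

After step $T$ we make the pressure infinite, so that exactly the moves that lower $p$ are accepted. The process then reaches a vertex $\hat Y$ nearest to $Y(T)$. This takes at most $nM/2$ moves, and hence at most $2n^2M$ steps in expectation.

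### 3.2 Definition of Concepts

For $l<T$, the *heat* absorbed and the *work* done after step $l$ are

$$Q_l=\sum_{k=l}^{T-1}\big[v_k(Y(k+1))-v_k(Y(k))\big],\qquad W_l=\sum_{k=l+1}^{T}(\lambda_k-\lambda_{k-1})\,p(Y(k)).$$

On every sample path,

$$v_T(Y(T))=v_l(Y(l))+Q_l+W_l.\tag{1}$$

Let $\mu_k$ be the law of $Y(k)$, and let $g_k=\sqrt{\mu_k/\pi_k}$. The *dissipation* at step $k$ is

$$\mathcal E_k=\frac12\sum_{x,y}\pi_k(x)P_k(x,y)\big(g_k(x)-g_k(y)\big)^2.$$

Small dissipation means that the process is close to equilibrium locally. It may still be far from $\pi_k$.

### 3.3 Performance Guarantee

Let $M\ge N^{22}$. We call a pair of schedules *gentle* if

$$\frac NM\le\tau_T\le\tau_0\le\frac{N^{-19}}{\ln M},\qquad \lambda_0=0,\qquad\lambda_T=2G,\qquad\lambda_{k+1}-\lambda_k\le M^{-5}\quad(k<T).\tag{2}$$

For example, take $M=2N^{22}$, constant temperature $N/M$, and linear compression over $T=\lceil2GM^5\rceil$ steps. Then $T$ is polynomial in $n$, $G$ and $1/\epsilon$.

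**Theorem 1.**

*(a) Under Assumption 1, for every gentle pair of schedules and every initial state,*

$$P\Big\{f(\hat Y)\le f^*+\frac18\sum_{j=1}^n\kappa_j+\epsilon\Big\}\ge1-\epsilon.$$

*(b) Every sequence $\kappa_1\ge\dots\ge\kappa_n\ge0$ is the curvature profile of a convex quadratic for which every 0–1 solution costs $f^*+\frac18\sum_j\kappa_j$.*

*(c) For every $n\ge128$ there is a convex quadratic with $G=2$ for which, when $\epsilon=1/n$, the solution $\hat Y$ in (a) is optimal with probability at least $1-1/n$. On the same grid there is an initial state from which annealing at any constant pressure, with any cooling schedule, visits no optimal solution of **CP** in its first $e^{\Omega(n)}$ steps, with probability $1-e^{-\Omega(n)}$.*

The schedules in part (a) do not depend on the profile. Part (b) shows that no algorithm has a better guarantee for any profile.

#### 3.3.1 Linear Constraints

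Let $A$ be an $m\times n$ matrix whose largest entry in absolute value is $1$, and let $d=\min\{m,n\}$. Let $V(x)=\max_k(Ax-b)_k$, and let $V^*$ be the minimum of $V$ on the cube. Thus $V^*\le0$ exactly when the linear relaxation is feasible. An equation is represented by two rows, and a target for a linear cost by one more.

Let $D$ be the maximum of $|\det B|^{1/j}$ over all $j$ and all $j\times j$ submatrices $B$ of $A$. Lovász et al. (1986) show that $D$ is at most twice the hereditary discrepancy of $A$.

We use two smooth approximations of $\max_k y_k$. The first is an inverse-power barrier,

$$\Phi_1(y)=\min_{t>\max_k y_k}\Big\{t+\frac{a_1}{s}\sum_{k=1}^m\Big(\frac{a_1}{t-y_k}\Big)^s\Big\},$$

with $\theta=1/(2+\ln(m/d))$, $s=1/\theta-1$ and $a_1=\frac38d^{1/2-\theta}\theta^{-1/2}$. The second is the exponential penalty

$$\Phi_2(y)=a_2\ln\sum_{k=1}^me^{y_k/a_2},\qquad a_2=D\sqrt{\frac{1+\ln d}{1+\ln m}}.$$

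**Corollary 1.** *Both functions $f(x)=\Phi_i(Ax-b)$ satisfy Assumption 1 with $G$ polynomial in $m$ and $n$. Under gentle schedules, from every initial state and with probability at least $1-\epsilon$,*

*(a) $V(\hat Y)\le V^*+5\sqrt{d\,(2+\ln(m/d))}$ if $\Phi_1$ is used;*

*(b) $V(\hat Y)\le V^*+2D\sqrt{(1+\ln m)(1+\ln d)}$ if $\Phi_2$ is used.*

Part (a) is Spencer's bound, and is $O(\sqrt n)$ when $m=O(n)$. Part (b) is the bound of Jiang and Reis (2022), which Li and Nikolov (2024) show to be tight in order over a wide range of $m$. The value of $D$ need not be known. The proof allows any upper bound in its place, and $1\le D\le\sqrt d$, so one can try powers of two and keep the best result. For matrices with columns of bounded Euclidean norm, part (b) does not reach Banaszczyk's bound.

#### 3.3.2 Outline of Proof

We bound the three terms on the right of (1). Theorem 2 shows that the heat is unlikely to be more than negligibly positive, and that the total dissipation is bounded independently of $T$. Under slow compression, most steps therefore have very small dissipation.

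Theorem 3 shows that at such a step the process is unlikely to be in a saddle state. Lemma 1 then bounds the work by about $\frac14\int\nu(\lambda)\,d\lambda$. Theorem 3 also supplies an early step $l$ at which $v_l(Y(l))$ is close to $f^*$. At no point do we need the chain to mix.

Theorem 4 gives the lower bound for constant pressure. Low pressure keeps some variables fractional, and high pressure freezes others at the wrong value.

## 4 Accounting for the Heat

**Theorem 2.** *For any cooling and compression schedules with $\lambda_0=0$, the following hold.*

*(a) For $l<T$ and $a>0$, $\ P\{Q_l>a\}\le|\mathcal S|\,e^{-a/\tau_0}$.*

*(b) $\displaystyle\sum_{k=0}^T\tau_k\mathcal E_k\le\max f-\min f+\lambda_T\max p+\tau_0\ln|\mathcal S|$.*

Part (a) uses the time reversal behind the work identities of Jarzynski (1997) and Crooks (1998). Part (b) is a version, for changing temperature and pressure, of the averaging argument of Balasubramanian et al. (2022) and Liu et al. (2024). It rests on the following lemma, which is in essence due to Miclo (1997). We write $H(\mu|\pi)$ for relative entropy.

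**Lemma 2.** $H(\mu_k|\pi_k)-H(\mu_{k+1}|\pi_k)\ge\mathcal E_k$.

*Proof.* Drop the index from $\pi_k$, $P_k$ and $g_k$, and let $\rho=g^2$. By reversibility, $\mu_{k+1}/\pi=P\rho$. The left side therefore equals

$$\sum_{x,y}\pi(x)P(x,y)\,\Psi\big(\rho(y),P\rho(x)\big),\qquad\Psi(a,b)=a\ln(a/b)-a+b.$$

The inequality $\ln z\le z-1$, with $z=\sqrt{b/a}$, gives $\Psi(a,b)\ge(\sqrt a-\sqrt b)^2$. Hence the sum over $y$ is at least the variance of $g$ under $P(x,\cdot)$. This variance is

$$\frac12\sum_{y,z}P(x,y)P(x,z)\big(g(y)-g(z)\big)^2\ \ge\ P(x,x)\sum_yP(x,y)\big(g(x)-g(y)\big)^2.$$

Now use $P(x,x)\ge1/2$ and sum against $\pi$. $\square$

*Proof of Theorem 2(a).* For $l\le j<T$, let

$$R_j=\sum_{k=l}^{j}\frac{v_k(Y(k+1))-v_k(Y(k))}{\tau_k}.$$

Reversibility gives $P_k(x,y)e^{(v_k(y)-v_k(x))/\tau_k}=P_k(y,x)$. Summing over paths,

$$E\big[e^{R_j}\mid Y(l)=x\big]=\sum_y(P_jP_{j-1}\cdots P_l)(y,x)\le|\mathcal S|.$$

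Summation by parts gives $Q_l=\sum_{j=l}^{T-2}(\tau_j-\tau_{j+1})R_j+\tau_{T-1}R_{T-1}$. Thus $Q_l/\tau_l$ is a convex combination of the $R_j$, and Jensen's inequality gives $E[e^{Q_l/\tau_l}]\le|\mathcal S|$. The claim follows from Markov's inequality and $\tau_l\le\tau_0$. $\square$

*Proof of Theorem 2(b).* Let $u$ be the uniform law on $\mathcal S$, and consider the free energy

$$\mathcal F_k(\mu)=\sum_x\mu(x)v_k(x)+\tau_kH(\mu|u).$$

It differs from $\tau_kH(\mu|\pi_k)$ by a quantity that does not depend on $\mu$. Lemma 2 therefore gives $\mathcal F_k(\mu_{k+1})\le\mathcal F_k(\mu_k)-\tau_k\mathcal E_k$. Since the temperature does not rise, $\mathcal F_{k+1}(\mu)\le\mathcal F_k(\mu)+(\lambda_{k+1}-\lambda_k)\max p$ for $k<T$. Sum these inequalities, reading $\mu_{T+1}$ as $\mu_TP_T$. The claim follows because $\mathcal F_0\le\max f+\tau_0\ln|\mathcal S|$ and $\mathcal F_T\ge\min f$. $\square$

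For gentle schedules, the right side of (b) is at most $nG+nG/2+2nN^{-19}\le N$. Since $\tau_k\ge N/M$, we obtain

$$\sum_{k=0}^T\mathcal E_k\le M.\tag{3}$$

## 5 Sliding off the Saddles

Throughout this section, Assumption 1 holds and the schedules are gentle. We use $N\ge20$ and $nG\le N/20$ without comment.

**Theorem 3.** *Let $0\le k\le T$.*

*(a) $P\{Y(k)\text{ is a saddle state at pressure }\lambda_k\}\le N^{-3}+M^3\mathcal E_k$.*

*(b) If $\lambda_k\le\eta$, then $P\{f(Y(k))>f^*+2nG\eta\}\le M^{-1}+M^3\mathcal E_k$.*

Zhang et al. (2017) show that Langevin dynamics reaches approximate local minima of a fixed smooth function in polynomial time. We need to control the fraction of time spent near saddles while the function changes. For this we use paths, in the manner of Holley and Stroock (1988).

An *escape system* for a set $B\subseteq\mathcal S$ at step $k$ assigns to each $x\in B$ a self-avoiding path of neighboring states, starting at $x$, with three properties:

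1. Along the path, $v_k\le v_k(x)+\tau_k$.
2. At its last state, $v_k\le v_k(x)-N^{-18}$.
3. Each path has at most $nM$ edges, and each state lies on at most $2nM$ paths.

**Lemma 3.** *If $B$ has an escape system at step $k$, then $\mu_k(B)\le M^{-1}+M^3\mathcal E_k$.*

*Proof.* Drop the index $k$. Let $x'$ be the last state of the path from $x$. By the Cauchy–Schwarz inequality,

$$\mu(x)=\pi(x)g(x)^2\le2\pi(x)g(x')^2+2nM\sum_{\{y,z\}}\pi(x)\big(g(y)-g(z)\big)^2,$$

where the sum is over the edges of the path. By property 2 and (2),

$$\pi(x)g(x')^2\le e^{-N^{-18}/\tau}\mu(x')\le M^{-N}\mu(x').$$

By property 1, each edge of the path satisfies $\pi(x)\le e\min\{\pi(y),\pi(z)\}=4en\,\pi(y)P(y,z)$. Summing over $x\in B$ and using property 3,

$$\mu(B)\le4nM^{1-N}+16e\,n^3M^2\,\mathcal E\le M^{-1}+M^3\mathcal E.\qquad\square$$

If each saddle state followed its own direction of negative curvature, exponentially many paths could meet at one state. We avoid this by cutting the cube into cells and using a single direction in each cell.

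*Proof of Theorem 3(a).* Let $r=N^{-8}$ and $K=N^4$. For $o\in\{0,\dots,K-1\}$, call the interval $[2rj,2r(j+1))$ a *wall* if $j\equiv o\pmod K$. Each number lies in a wall for exactly one $o$. We can therefore choose $o$ so that

$$\mu_k\{x:\text{some coordinate of }x\text{ lies in a wall}\}\le n/K\le N^{-3}/2.$$

The remaining states fall into boxes, which we call cells. Each cell has side at most $2r(K-1)$. States in different cells differ by more than $2r$ in some coordinate. Let $B$ be the set of saddle states that lie in cells. By Lemma 3, it suffices to construct an escape system for $B$.

In each cell that meets $B$, fix a saddle state $z$ and a unit vector $u$ supported on $J(z)$ with $u^\top\nabla^2v_k(z)u\le-\eta$. Let $x$ belong to this cell, and let $|t|\le r$. Then $\|x+tu-z\|_\infty\le2rK\le\eta$. Since $u$ is supported on $J(z)$, the point $x+tu$ lies in the cube. The bound on third derivatives gives

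$$u^\top\nabla^2v_k(x+tu)\,u\le-\eta+2rKn^2G\le-\eta/2.$$

Choose $\sigma\in\{-1,1\}$, depending on $x$, so that $\sigma\,u^\top\nabla v_k(x)\le0$. Then

$$v_k(x+\sigma tu)\le v_k(x)-\eta t^2/4,\qquad0\le t\le r.\tag{4}$$

Round each coordinate of $tu$ toward zero to a multiple of $1/M$. As $t$ runs from $0$ to $r$, record the changes one coordinate at a time, breaking ties in a fixed order. This gives distinct offsets $w_0=0,w_1,\dots,w_L$ that depend only on the cell, with $L+1\le nrM+1\le nM$. Assign to $x$ the path $x+\sigma w_0,\dots,x+\sigma w_L$. It stays in $\mathcal S$, because each coordinate stays between those of $x$ and $x+\sigma ru$.

Each state of the path is within $1/M$, in every coordinate, of a point $x+\sigma tu$. For the last state we may take $t=r$. The first partial derivatives of $v_k$ are bounded by $3G$, so the rounding changes $v_k$ by at most $3nG/M\le N/M$. Property 1 now follows from (4) and $N/M\le\tau_k$. Property 2 follows because $\eta r^2/4-N/M\ge N^{-17}/4-N^{-21}\ge N^{-18}$.

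A path moves each coordinate by at most $r$, so paths from different cells are disjoint. Within one cell, a state $y$ lies on the path from $x$ only if $x=y\pm w_j$ for some $j$. This proves property 3. $\square$

*Proof of Theorem 3(b).* Let $x^*$ minimize $f$ on the cube, and suppose $f(x)>f^*+2nG\eta$. By convexity, some coordinate $i$ satisfies $\partial_if(x)(x_i-x_i^*)>2G\eta$. Hence $|\partial_if(x)|>2\eta$ and $|x_i-x_i^*|>2\eta$.

With $r=N^{-8}$ as before, move coordinate $i$ toward $x_i^*$ by $\lfloor rM\rfloor$ grid steps. The derivative of $v_k$ along this segment is at most $-2\eta+Gr+\lambda_k\le-\eta/2$. So $v_k$ decreases throughout, and by at least $(\eta/2)(r-1/M)\ge N^{-18}$ in total. A state lies on at most $2n(\lfloor rM\rfloor+1)\le2nM$ such paths. These paths form an escape system, and Lemma 3 applies. $\square$

## 6 Freezing at Constant Pressure

Let $q\ge1$ be an integer, let $n\ge128q$, and let $M\ge n$ be even. With $c=1/(16q)$, consider

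$$f(x)=\sum_{i\le q}\big(x_i-\tfrac12\big)^2+c\sum_{i>q}x_i.\tag{5}$$

The optimal value of **CP** is $q/4$.

**Theorem 4.** *Start the process with $x_i=1/2$ for $i\le q$ and $x_i=1$ for $i>q$. Use any constant pressure $\lambda\ge0$ and any cooling schedule. With probability at least $1-e^{-q/8}$, every 0–1 state visited in the first $T_0=\lfloor e^{q/4}/4\rfloor$ steps costs at least $q/4+n/(1024q)$.*

The theorem concerns the states that the chain visits. It does not cover a constant pressure followed by rounding, which amounts to a schedule with two pressures.

We condition throughout on the sequence of chosen coordinates. The coordinates are then independent birth-and-death chains, each with a nonincreasing sequence of temperatures. Every chain considered below holds with probability at least $1/2$, and so is stochastically monotone. In particular, raising its upward probabilities or lowering its downward probabilities makes it stochastically larger.

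**Lemma 4.** *If $\lambda>1$, $i>q$ and $k\le T_0$, then $P\{Y_i(k)>0\}\ge1/16$.*

*Proof.* Let $X=MY_i$. Up to a constant, its energy at $j$ is $-\lambda(j-j^*)^2/M^2$, where $j^*=M/2+Mc/(2\lambda)$. Raising $j^*$ makes $X$ stochastically smaller. We may therefore replace $j^*$ by $y_0-\frac12$, where $y_0=\lceil j^*+\frac12\rceil$. Put $a=M+1-y_0$ and $\delta=y_0-a$. Then

$$1\le\delta\le Mc+2\le M/(8q),\qquad a=(M+1-\delta)/2\ge M/4+1.$$

We use the duality of Siegmund (1976). Let $F(y)=P\{X\ge y\}$, and let $p_+$ and $p_-$ be the upward and downward probabilities in an update. For $1\le y\le M$, the update replaces $F(y)$ by

$$F(y)+p_+(y-1)\big[F(y-1)-F(y)\big]+p_-(y)\big[F(y+1)-F(y)\big].$$

We always have $F(0)=1$ and $F(M+1)=0$, and initially $F(y)=1$ for $y\le M$. Iterating, and writing $z=y-y_0$, we find that $F(y_0)$ is the probability that the following walk $Z$ is not absorbed at $a$.

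The walk starts at $0$ and is absorbed at $a$ and at $-a-\delta$. From $z$, a step that increases $|z|$ has probability $\frac14e^{-\alpha|z|}$, and a step that decreases $|z|$ has probability $\frac14$. Here $\alpha=2\lambda/(M^2\tau)$. The temperatures are used in reverse order, so $\alpha$ is nonincreasing along the walk, which has at most $T_0$ steps.

Let $\alpha^*=8q/M^2$, and call a step *cold* if $\alpha>\alpha^*$. The cold steps come first. During them, and until it reaches $a$, $|Z|$ is dominated by the modulus of the unabsorbed walk with parameter $\alpha^*$. That walk is reversible with weights $e^{-\alpha^*|z|(|z|-1)/2}$. Starting from $0$, its probability of being at $z$ never exceeds the weight of $z$. Hence $|Z|$ reaches $a$ during the cold steps with probability at most

$$2T_0e^{-\alpha^*a(a-1)/2}\le2T_0e^{-q/4}\le\tfrac12.$$

Suppose instead that $|Z|$ first reaches $a$ at a later step. By symmetry, $Z$ is then at $-a$ with probability $1/2$. Between $-a-\delta$ and $-a+\delta<0$, it steps right with probability $\frac14$ and left with probability at least $\frac14e^{-\alpha^*M}$. Since $\alpha^*M\delta\le1$, the gambler's ruin formula shows that it reaches $-a+\delta$ before $-a-\delta$ with probability at most $e/(1+e)<3/4$. If $|Z|$ never reaches $a$, then $Z$ is not absorbed at all. Therefore $F(y_0)\ge\frac12\cdot\frac12\cdot\frac14$. $\square$

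*Proof of Theorem 4.* First let $\lambda\le1$. For $i\le q$, coordinate $i$ has energy $(1-\lambda)(x_i-\frac12)^2$ up to a constant. Its distance from $1/2$ is dominated by that of the walk that accepts every proposal inside $[0,1]$ and starts from the uniform law. So $Y(k)$ is a 0–1 state with probability at most $(2/(M+1))^q\le e^{-4q}$. A union bound over $k$ proves the claim.

Now let $\lambda>1$. By Lemma 4, the number of coordinates $i>q$ with $Y_i(k)>0$ dominates a binomial variable with parameters $n-q$ and $1/16$. By Chernoff's bound, it is less than $n/64$ with probability at most $e^{-(n-q)/128}\le e^{-q/2}$. A 0–1 state with at least $n/64$ such coordinates costs at least $q/4+cn/64$. A union bound over $k$ again proves the claim. $\square$

## 7 Proof of Main Result

*Proof of Theorem 1(a).* By (2), at least $\eta M^5$ indices $k$ satisfy $\lambda_k\le\eta$, and all of them are less than $T$. By (3), one of them, say $l$, has $\mathcal E_l\le NM^{-4}$. Theorem 3(b) shows that, except with probability $(N+1)/M$,

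$$v_l(Y(l))\le f^*+2nG\eta+n\eta/4\le f^*+\epsilon/4.\tag{6}$$

Next, $|\mathcal S|\le M^{2n}$ and $\epsilon\ge10/N$. Theorem 2(a) and (2) give

$$P\{Q_l>\epsilon/4\}\le M^{2n-\epsilon N^{19}/4}\le M^{-1}.\tag{7}$$

Split the work as $W_l=W'+W''$, where $W''$ collects the terms in which $Y(k)$ is a saddle state at pressure $\lambda_k$. The other terms are bounded by Lemma 1(a). A right Riemann sum of a nonincreasing function is at most its integral, so Lemma 1(b) gives

$$W'\le\frac14\int_0^\infty\nu(\lambda)\,d\lambda+2Gn\eta\le\frac18\sum_j\kappa_j+\frac\epsilon4.\tag{8}$$

Since $p\le n/4$, Theorem 3(a), (2) and (3) give

$$E[W'']\le\frac n4\big(2GN^{-3}+M^{-5}\cdot M^3\cdot M\big)\le nGN^{-3}\le\frac{\epsilon}{10N^2}.$$

Hence $W''\le\epsilon/4$ except with probability $0.4N^{-2}$.

The three exceptional probabilities sum to at most $1/N\le\epsilon$. Outside the exceptional events, (1) and (6)–(8) give

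$$v_T(Y(T))\le f^*+\frac18\sum_j\kappa_j+\epsilon.$$

Since $\lambda_T=2G$, Lemma 1(c) completes the proof. $\square$

*Proof of Theorem 1(b).* Take $f(x)=\frac12\sum_i\kappa_i(x_i-\frac12)^2$. Its profile is $(\kappa_j)$, its minimum is $0$, and every vertex costs $\frac18\sum_j\kappa_j$. $\square$

*Proof of Theorem 1(c).* Use (5) with $q=\lfloor n/128\rfloor$. Here $G=2$ and $f^*=0$. The profile is $\kappa_j=2$ for $j\le q$ and $\kappa_j=0$ for $j>q$. Part (a) gives $f(\hat Y)\le q/4+1/n$ with probability at least $1-1/n$. As $1/n<c$, such a vertex is optimal. Theorem 4 gives the claim for constant pressure. $\square$

*Proof of Corollary 1.* In both parts, $\kappa_j=0$ for $j>d$, because any $j>m$ columns of $A$ are linearly dependent.

(a) Let $F(t,y)$ be the expression minimized in the definition of $\Phi_1$. It is jointly convex, so $\Phi_1$ is convex. Taking $t=\max_ky_k+a_1m^\theta$ and using $s\ge1$ gives

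$$\max_ky_k\le\Phi_1(y)\le\max_ky_k+2a_1m^\theta.$$

At the minimizer $t(y)$, the weights $w_k=(a_1/(t-y_k))^{s+1}$ sum to one. In particular $t-y_k\ge a_1\ge1/2$, so the partial derivatives of $F$ of orders one to three are polynomially bounded there. Also

$$\partial_t^2F=\frac1{a_1\theta}\sum_kw_k^{1+\theta}\ge\frac{m^{-\theta}}{a_1\theta}.$$

Differentiating $\partial_tF(t(y),y)=0$ and $\nabla\Phi_1(y)=\nabla_yF(t(y),y)$ twice shows that $G$ can be taken polynomial in $m$ and $n$.

The function $F(t(y),\cdot)$ lies above $\Phi_1$ and touches it at $y$. Therefore

$$\nabla^2\Phi_1(y)\preceq\frac1{a_1\theta}\,\mathrm{diag}\big(w_k^{1+\theta}\big).$$

The next estimate follows Pesenti and Vladu (2023). Let $|J|=j\le d$. Consider the vectors supported on $J$ that are orthogonal to the $\lfloor j/2\rfloor$ rows of $A$ of largest weight. They form a space of dimension at least $j/2$. Every other row has weight at most $2/j$, and its restriction to $J$ has squared norm at most $j$. Averaging the Hessian form over an orthonormal basis of this space gives

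$$\kappa_j\le\frac2j\cdot\frac{j\,(2/j)^\theta}{a_1\theta}\le\frac{3j^{-\theta}}{a_1\theta},$$

where we used $\theta\le1/2$. Consequently,

$$\frac18\sum_j\kappa_j\le\frac{3d^{1-\theta}}{4a_1\theta}=2\sqrt{d/\theta},\qquad 2a_1m^\theta=\frac34\Big(\frac md\Big)^\theta\sqrt{d/\theta}\le\frac{3e}4\sqrt{d/\theta}.$$

Theorem 1(a) now gives $V(\hat Y)\le V^*+(2+3e/4)\sqrt{d/\theta}+\epsilon\le V^*+5\sqrt{d/\theta}$.

(b) The function $\Phi_2$ is convex and lies between $\max_ky_k$ and $\max_ky_k+a_2\ln m$. Its derivatives of orders one to three are polynomially bounded, since $a_2\ge(1+\ln m)^{-1/2}$. With $w_k=e^{y_k/a_2}/\sum_le^{y_l/a_2}$, we have $\nabla^2\Phi_2\preceq\mathrm{diag}(w)/a_2$.

Let $A_J$ consist of the columns in $J$, where $|J|=j\le d$. The Cauchy–Binet formula and $\sum_kw_k=1$ give

$$\det\big(A_J^\top\mathrm{diag}(w)A_J\big)=\sum_{|I|=j}\det(A_{I,J})^2\prod_{k\in I}w_k\le\frac{D^{2j}}{j!}\le\Big(\frac{eD^2}j\Big)^j.$$

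The least eigenvalue is at most the geometric mean of the eigenvalues, so $\kappa_j\le eD^2/(a_2j)$. By Theorem 1(a),

$$V(\hat Y)-V^*\le a_2\ln m+\frac{eD^2(1+\ln d)}{8a_2}+\epsilon\le\Big(1+\frac e8\Big)D\sqrt{(1+\ln m)(1+\ln d)}+\epsilon.$$

The claim follows from $D\ge1$ and $\epsilon\le1/2$. $\square$

## 8 Conclusion

For smooth convex 0–1 programs, with integrality relaxed on a fine grid, the transient period of compression acts as a polynomial-time rounding algorithm. Its guarantee is the best possible in terms of the curvature profile, and it matches two bounds of discrepancy theory that had been reached by specially designed methods. For this class, the result answers the questions of Ohlmann et al. (2004) about finite-time performance and solution quality.

Several questions remain. The degree of the polynomial should be far smaller than the one obtained here. We do not know whether the largest violation can be used without smoothing, or whether a natural choice of $f$ attains Banaszczyk's bound. Theorem 2 uses only reversibility and holding probabilities, so the same accounting is available for any relaxed constraint for which escape systems can be built.
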